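# The Exact Cost of Unknown Covariance in Private Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal error of $(\varepsilon,\delta)$-differentially private Gaussian mean estimation, including its leading constant, when the covariance is an unknown rank-$k$ projector in $\mathbb R^d$. Gaucher, Linder, Smith, Ullman and Zakynthinou proved a lower bound of $\Omega(\sqrt{dk}/n)$ for $n\log n\lesssim k$, within logarithmic factors of the known upper bound. We show that for $n\log n=o(k)$ the optimal median error is
$$(1+o(1))\frac{\sqrt{dk}}{m_\varepsilon\,n},\qquad\text{where } m_\varepsilon=(e^\varepsilon-1)\,\mathbb E(G-m_\varepsilon)_+,\quad G\sim\mathcal N(0,1).$$
This holds for every fixed $\varepsilon>0$, with $\delta$ anywhere from $o(1/n)$ down to $\exp(-n^{0.99})$. Knowing the covariance reduces the error by a factor of exactly $(1+o(1))\sqrt{d/k}$. Both directions are new: the lower bound is a geometric argument about simplices, and the estimator beats Gaussian noise addition by a factor of order $\sqrt{\log(1/\delta)}$. We also find the exact error for spiked covariances and for $\delta\gg1/n$, and we show that the dependence on $d$ disappears at $n=(1+o(1))k$.

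## 1 Introduction

Differential privacy [DMNS06] limits what a statistical analysis can reveal about one record. In high dimensions its cost can far exceed the sampling error. Most bounds on this cost hide constants and logarithms, so they do not say how much of the error of existing algorithms is avoidable.

**Gaussian mean estimation.** Given $n$ samples from $\mathcal N(\mu,\Sigma)$ in $\mathbb R^d$, we want to estimate $\mu$ in Euclidean norm. When $\Sigma$ is known, the private error need not depend on $d$ [DJYZZ24]. Gaucher et al. [GLSUZ26] showed that this fails when $\Sigma$ is unknown. Their main result (Theorem 2.1 there) takes $\Sigma$ to be a random rank-$k$ projector. It says that for a small constant $c$, if $k\le cd$ and $n\log n\le ck$, then every $(1,c/n)$-private estimator has error at least $c\sqrt{dk}/n$ with probability $1/4$.

**Summary of our contributions.** We replace this bound by an asymptotic equality and find the range of parameters in which it holds.

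| | [GLSUZ26] | This work |
|---|---|---|
| Optimal error at $\varepsilon=1$ | between $c\frac{\sqrt{dk}}n$ and $O\big(\frac{\sqrt{dk}\log^{3/2}n}{n}\big)$ | $(1+o(1))\frac{\sqrt{dk}}{m_1n}$, with $1/m_1\approx2.516$ |
| Dependence of the lower bound on $\varepsilon$ | none, for $\varepsilon\le1$ | $1/m_\varepsilon$ |
| Sample sizes in the lower bound | $n\log n\le ck$ | $n\le(1-c)k$, for any fixed $c>0$ |
| Range of $\delta$ | $\delta\le c/n$ | $\delta=o(1/n+n/d)$, and an exact formula for $1/n\ll\delta\ll1$ |
| Failure probability | $1/4$ | $1-n\delta-o(1)$ |

*Table 1. Results for a random rank-$k$ projector. The hypotheses for each row are given below.*

### 1.1 Our results

All limits are as $n\to\infty$. Parameters may depend on $n$ unless they are called fixed. For numbers, $x\sim y$ means $x/y\to1$. We write $G$ for a standard Gaussian, $\phi$ for its density and $\bar\Phi$ for its upper tail. Norms are Euclidean or operator norms.

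**Definition 1.1 (Differential privacy).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(X)\in E]\le e^\varepsilon\Pr[\mathcal A(X')\in E]+\delta$ for every event $E$, whenever $X'$ is obtained from $X$ by replacing one record.

For $\lambda_1\ge\dots\ge\lambda_d\ge0$, put $T_s=\sum_{j>s}\lambda_j$. The prior $\mathcal P(\lambda,\rho)$ draws $\mu\sim\mathcal N(0,\rho^2I_d)$ and sets $\Sigma=U\operatorname{diag}(\lambda)U^\top$, with $U$ an independent Haar orthogonal matrix. The prior $\mathcal P_{\rm sub}$ of [GLSUZ26] is the case where $\rho=d$ and $\lambda$ consists of $k$ ones and $d-k$ zeros.

**Definition 1.2 (Bayes risk).** $\mathfrak R^\beta_{\varepsilon,\delta}(\mathcal P,n)$ is the infimum of all $\alpha$ such that some $(\varepsilon,\delta)$-DP algorithm has $\|\mathcal A(X)-\mu\|\le\alpha$ with probability at least $\beta$, where $(\mu,\Sigma)\sim\mathcal P$ and $X\sim\mathcal N(\mu,\Sigma)^{\otimes n}$. We add the superscript "known" when the algorithm also receives $\Sigma$.

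The risk in [GLSUZ26] is the case $\beta=3/4$. Define $m_\varepsilon>0$ and $\beta_\varepsilon$ by
$$m_\varepsilon=(e^\varepsilon-1)\,\mathbb E(G-m_\varepsilon)_+,\qquad \beta_\varepsilon=1-\frac1{e^\varepsilon+1/\bar\Phi(m_\varepsilon)}.\tag{1}$$
The first equation has a unique solution, and both quantities increase with $\varepsilon$. Since $\mathbb E(G-t)_+=\phi(t)-t\bar\Phi(t)$, we have $m_\varepsilon\sim\varepsilon/\sqrt{2\pi}$ as $\varepsilon\to0$ and $m_\varepsilon\sim\sqrt{2\varepsilon}$ as $\varepsilon\to\infty$. We always have $\beta_\varepsilon>2/3$. Moreover $m_{1/2}>0.19$, which gives $\beta_\varepsilon>3/4$ for $\varepsilon\ge1/2$.

**The exact risk.** Our main result is the following.

**Theorem 1.3.** *Fix $\varepsilon>0$ and $\beta\in(0,\beta_\varepsilon)$. Suppose $\limsup n\delta<\beta$ and $\log(1/\delta)=o(n/\log^4n)$.*

*(a) If $n\log n=o(k)$ and $k\le d$, then*
$$\mathfrak R^\beta_{\varepsilon,\delta}(\mathcal P_{\rm sub},n)\sim\frac{\sqrt{dk}}{m_\varepsilon n}\qquad\text{and}\qquad\mathfrak R^{\beta,\rm known}_{\varepsilon,\delta}(\mathcal P_{\rm sub},n)\sim\frac{k}{m_\varepsilon n}.$$

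*(b) Suppose $nT_0=o(\rho^2)$ and some integer $r\ge0$ satisfies*
$$r\log n=o(n),\qquad\lambda_{r+1}\,n\log n=o(T_r),\qquad nT_0=o(dT_r).\tag{2}$$
*Then $\mathfrak R^\beta_{\varepsilon,\delta}(\mathcal P(\lambda,\rho),n)\sim\sqrt{dT_r}/(m_\varepsilon n)$.*

Part (a) includes the parameters of [GLSUZ26], namely $\varepsilon=1$, $\beta=3/4$ and $\delta=c/n$, for every fixed $c\in(0,3/4)$. In part (b) the top $r$ eigenvalues may carry almost all the variance, yet they do not affect the risk. The last condition in (2) says that the privacy error dominates the sampling error $\sqrt{T_0/n}$.

**Large $\delta$.** Above $\delta=1/n$ an algorithm can expose some records outright. We determine how much this helps.

**Theorem 1.4.** *Fix $\varepsilon>0$ and $\beta\in(0,\beta_\varepsilon)$. If $n\log n=o(k)$, $k\le d$, $\delta\to0$ and $n\delta\to\infty$, then*
$$\mathfrak R^\beta_{\varepsilon,\delta}(\mathcal P_{\rm sub},n)\sim\sqrt{\frac{k}{m_\varepsilon^2n^2/d+n\delta/\beta}}.$$

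The risk is monotone in $\delta$, so the lower bound $(1-o(1))\sqrt{dk}/(m_\varepsilon n)$ holds for all $\delta=o(1/n+n/d)$.

**The threshold in $n$.** Earlier results left open whether the error depends on $d$ when $n$ lies between $k/\log k$ and a constant multiple of $k$.

**Theorem 1.5.** *Let $\varepsilon=1$, $\delta=n^{-2}$, $\beta=3/4$, and fix $c\in(0,1)$. If $n\le(1-c)k$ and $n=o(d)$, the risk for $\mathcal P_{\rm sub}$ is at least $(1-o(1))\sqrt{d(k-n)}/(m_1n)$. If $n\ge k+20\log n$, it is $O\big(\sqrt{k/n}+k\log^{3/2}n/n\big)$ for every $d$.*

**What is not proved.** Our estimator takes a minimum over subsets of the data, and we do not claim polynomial running time. We do not determine the constant for $k/\log k\lesssim n\le k$, or for $\beta\ge\beta_\varepsilon$. For $\beta=3/4$ and fixed $\varepsilon<1/2$, we determine it within a factor $1.1$ (Remark 1).

### 1.2 Our techniques

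**Lower bound.** View the data as the vertices of a simplex. Rotating space about a facet moves only one vertex, and it almost preserves the prior. So after symmetrization, the output of a private estimator is a single random point whose law is nearly invariant under rotations about every facet.

Suppose this point is at distance $\sigma\sqrt d$ from the affine hull of the simplex. After a random rotation about a facet, its height above that facet is roughly $\mathcal N(0,\sigma^2)$. Privacy allows this law to be reweighted by factors within a ratio $e^\varepsilon$, which raises the mean to at most $m_\varepsilon\sigma$. But barycentric coordinates sum to one, so the average height is about $\sqrt k/n$. This forces $\sigma\ge\sqrt k/(m_\varepsilon n)$, up to lower-order terms.

**Upper bound.** The extremal reweighting is a mixture of a Gaussian and a Gaussian conditioned to exceed $m_\varepsilon$. Our estimator produces this mixture above all facets at once. It subsamples the records, weights them by conditioned Gaussians, and adds noise orthogonal to their affine hull. On typical data, adding a record to the subsample raises the output density by at most a prescribed factor. A rejection step enforces this inequality on all data, and the subsampling supplies the opposite inequality.

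### 1.3 Related work

**Private Gaussian mean estimation.** The closest work is [GLSUZ26]. We take from it the prior, the risk, and the device of sampling a mean and subtracting it from the estimate. Its Mahalanobis lower bound tests whether the output leaves the span of the other $n-1$ points, and our facet statistic is a quantitative relative of that test.

The previous upper bound is a FriendlyCore estimator [TCKMS22], analyzed in [GLSUZ26, Theorem B.1]. For $\varepsilon<1$ and $n\ge C\log(1/\delta)/\varepsilon$, it is $(\varepsilon,\delta)$-DP and with probability $0.99$ has error
$$O\Big(\sqrt{\operatorname{tr}\Sigma/n}+\sqrt{d\operatorname{tr}(\Sigma)\log(1/\delta)}\,\log n/(\varepsilon n)\Big).\tag{3}$$
When $n\gtrsim d$, Brown et al. [BGSUZ21] avoid the factor $\sqrt{\log(1/\delta)}$. They also use noise shaped by the data.

**Fingerprinting.** Comparing a statistic in and out of the sample is the method of [BUV14, DSSUV15, KLSU19]. A large-$\delta$ regime like that of Theorem 1.4 appears, up to logarithms, for Gaussian multi-sampling in [ZYE26].

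**Optimal constants.** The two-level reweighting behind $m_\varepsilon$ comes from local privacy. It underlies PrivUnit [BDFKR18] and its Gaussian variant, which Asi, Feldman and Talwar [AFT22] proved optimal using symmetrization over rotations. There each user adds separate noise, whereas here all records share one noise vector. Wei, Bienstock and Polychroniadou [WBP26] show that Gaussian noise is asymptotically optimal among additive-noise mechanisms for small fixed $\delta$. Our estimator is outside that class.

**Algorithmic tools.** Ghazi et al. [GKKMS24] observed that subsampling converts one-sided privacy into two-sided privacy. Taking a minimum of scaled densities is the extension idea of Borgs et al. [BCSZ18], whose normalization doubles $\varepsilon$. We reject instead of normalizing in order to keep the constant. Proposition 4.1 is a variant of the subspace algorithm of Singhal and Steinke [SS21], using propose-test-release [DL09].

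## 2 Lower bound with the exact constant

The lower bound needs much weaker hypotheses than Theorem 1.3. In particular, $\varepsilon$ may vary with $n$. Write $m=m_\varepsilon$.

**Theorem 2.1 (Lower bound for mean estimation).** *Let $T=T_{n+\log n}>0$. Suppose $\varepsilon\ge n^{-1/5}$, $(1+\varepsilon)nT_0=o(dT)$ and $nT_0=o(\rho^2)$. For fixed $\gamma\in(0,1)$, under the prior $\mathcal P(\lambda,\rho)$, every $(\varepsilon,\delta)$-DP algorithm satisfies*
$$\Pr\Big[\|\mathcal A(X)-\mu\|\le(1-\gamma)\frac{\sqrt{dT}}{mn}\Big]\le n\delta+o(1),$$
*where the $o(1)$ does not depend on $\mathcal A$ or $\delta$.*

The term $n\delta$ cannot be reduced in general. Publishing one random record with probability $n\delta\le1$ is $(0,\delta)$-DP. Under $\mathcal P_{\rm sub}$ this record has error about $\sqrt k$, which is below the stated radius when $mn=o(\sqrt d)$ and $n\le k/2$.

We reduce to a problem about one fixed simplex. For affinely independent $z_1,\dots,z_n\in\mathbb R^d$, let $F$ be their affine hull, and let $F_i$ be the affine hull of all but $z_i$. Put
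$$h_i=\operatorname{dist}(z_i,F_i),\qquad H=\Big(\sum_i1/h_i\Big)^{-1},\qquad b=\max_i\operatorname{dist}(0,F_i).$$
Let $\mathcal G_i$ be the group of isometries of $\mathbb R^d$ that fix $F_i$ pointwise. It is a copy of the orthogonal group in dimension $N=d-n+2$.

**Definition 2.2 (Facet stability).** A random vector $Y$ is *$(\varepsilon,\delta)$-facet-stable* for $z$ if $\Pr[Y\in E]\le e^\varepsilon\Pr[RY\in E]+\delta$ for all $i$, all $R\in\mathcal G_i$ and all measurable $E$.

**Theorem 2.3 (Facet-stable points are far from the simplex).** *Suppose $\varepsilon\ge n^{-1/5}$ and $(1+\varepsilon)n=o(d)$, and fix $\gamma\in(0,1)$. If $Y$ is $(\varepsilon,\delta)$-facet-stable for $z$, then*
$$\Pr\big[\operatorname{dist}(Y,F)\le(1-\gamma)H\sqrt d/m\big]\le n\delta+o(1),$$
*uniformly in $z$, $Y$ and $\delta$.*

**Lemma 2.4 (From estimation to facet stability).** *Let $\mathcal A$ be $(\varepsilon,\delta)$-DP, and let $\mu,U$ be as in $\mathcal P(\lambda,\rho)$. For any given affinely independent $z$, the vector*
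$$Y_z=U^\top\big(\mathcal A(\mu+Uz_1,\dots,\mu+Uz_n)-\mu\big)$$
*is $(\varepsilon,\delta+b/\rho)$-facet-stable for $z$.*

*Proof of Theorem 2.1.* Generate the data as $x_i=\mu+Uz_i$, with independent $z_i\sim\mathcal N(0,\operatorname{diag}\lambda)$. The error is then $\|Y_z\|$. By Lemma A.2 and the bound $m^2=O(\varepsilon)$, with probability $1-o(1)$ the simplex $z$ satisfies
$$nH\ge(1-o(1))\sqrt T,\qquad nb/\rho=o(1),\qquad b=o\big(\sqrt{dT}/(mn)\big).$$
Condition on such a $z$. The event in the theorem implies
$$\operatorname{dist}(Y_z,F)\le\|Y_z\|+b\le(1-\gamma/2)H\sqrt d/m.$$
Since $T\le T_0$, we have $(1+\varepsilon)n=o(d)$. Lemma 2.4 and Theorem 2.3 therefore bound its probability by $n(\delta+b/\rho)+o(1)=n\delta+o(1)$. ∎

### 2.1 Reduction to facet stability

*Proof of Lemma 2.4.* Write $R\in\mathcal G_i$ as $Ry=Oy+v$, with $O$ orthogonal. It fixes a point of norm at most $b$, so $\|v\|\le2b$. Put $U'=UO$ and $\mu'=\mu+Uv$. Then $\mu+URz_j=\mu'+U'z_j$ for all $j$, and
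$$Y_{Rz}=R\Big(U'^\top\big(\mathcal A(\mu'+U'z_1,\dots,\mu'+U'z_n)-\mu'\big)\Big).$$
The matrix $U'$ is Haar, and given $U'$ we have $\mu'\sim\mathcal N(Uv,\rho^2I)$. By Pinsker's inequality, $(\mu',U')$ is within total variation $\|v\|/(2\rho)\le b/\rho$ of $(\mu,U)$. Hence $Y_{Rz}$ is within $b/\rho$ of $RY_z$.

The tuples $z$ and $Rz$ differ only in entry $i$, so privacy gives
$$\Pr[RY_z\in E]\le\Pr[Y_{Rz}\in E]+b/\rho\le e^\varepsilon\Pr[Y_z\in E]+\delta+b/\rho.$$
Apply this with $R^{-1}$ and $R^{-1}E$ in place of $R$ and $E$. ∎

### 2.2 Lower bound for facet-stable points

Let $\pi$ and $\pi_i$ be the orthogonal projections onto $F$ and $F_i$. Let $D(y)$ and $D_i(y)$ be the distances from $y$ to these sets. Let $w_i(y)$ be the barycentric coordinates of $\pi y$, and put $s_i=h_iw_i$. This is the signed height of $\pi y$ above $F_i$, so it is an affine function of $y$ with unit gradient. For all $y$,
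$$\|\pi y-\pi_iy\|=|s_i(y)|,\qquad D_i^2=D^2+s_i^2,\qquad\sum_i\frac H{h_i}\,s_i=H.\tag{4}$$
The weights $H/h_i$ sum to one.

Put $L=\sqrt{N-1}$. Our test statistic is $g_i=Ls_i/D_i$, with $g_i=0$ where $D_i=0$.

**Lemma 2.5 (OUT case).** *Let $y\in\mathbb R^d$, and let $R$ be Haar in $\mathcal G_i$. Then $g_i(Ry)$ is symmetric, $\Pr[|g_i(Ry)|>u]\le2e^{-u^2/2}$ for $u>0$, and $\mathbb E(g_i(Ry)-m)_+\le m/(e^\varepsilon-1)$.*

*Proof.* Assume $D_i(y)>0$, since otherwise $g_i(Ry)=0$. Then $g_i(Ry)$ has the law of $L\Theta$, where $\Theta$ is one coordinate of a uniform unit vector in $\mathbb R^N$.

We can write $G=\chi\Theta$, where $\chi$ is the norm of an independent standard Gaussian in $\mathbb R^N$. The Gaussian Poincaré inequality gives $\operatorname{Var}\chi\le1$, so $\mathbb E\chi\ge L$. For convex $f$, the function $x\mapsto\mathbb Ef(x\Theta)$ is even and convex, and hence nondecreasing for $x\ge0$. Jensen's inequality gives $\mathbb Ef(L\Theta)\le\mathbb Ef(G)$. Take $f(x)=e^{ux}$ for the tail bound, and $f(x)=(x-m)_+$ for the last claim. ∎

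The next lemma is the source of the constant. For $u\ge m$, put $\mathcal B_i=\{y:|g_i(y)|>u\}$ and $\tilde g_i=g_i\mathbf 1_{\mathcal B_i^c}$.

**Lemma 2.6 (IN case).** *Let $Y$ be $(\varepsilon,\delta)$-facet-stable. Then $\Pr[Y\in\mathcal B_i]\le\delta+2e^{\varepsilon-u^2/2}$. Moreover, every measurable $\mathcal G_i$-invariant $\psi:\mathbb R^d\to[0,1]$ satisfies*
$$\mathbb E\big[\psi(Y)(\tilde g_i(Y)-m)\big]\le\delta u^2/m.$$

*Proof.* For the first claim, average Definition 2.2 over Haar $R$ and use Lemma 2.5.

For the second, let $t_+$ and $t_-$ be the positive and negative parts of $\tilde g_i-m$. Put $c_\pm(y)=\mathbb E_R\,t_\pm(Ry)$. These functions are $\mathcal G_i$-invariant. By Lemma 2.5, $c_-=c_++m$ and $(e^\varepsilon-1)c_+\le m$. Thus $e^\varepsilon c_+\le c_-$.

For each $R$, the function $y\mapsto\psi(y)t_+(y)t_-(R^{-1}y)/c_-(y)$ takes values in $[0,u^2/m]$. Applying Definition 2.2 to its level sets gives
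$$\mathbb E\,\frac{\psi(Y)t_+(Y)t_-(R^{-1}Y)}{c_-(Y)}\le e^\varepsilon\,\mathbb E\,\frac{\psi(Y)t_+(RY)t_-(Y)}{c_-(Y)}+\frac{\delta u^2}m.$$
Average over Haar $R$. The left side becomes $\mathbb E[\psi t_+]$. The first term on the right becomes $\mathbb E[\psi t_-e^\varepsilon c_+/c_-]\le\mathbb E[\psi t_-]$. ∎

It remains to combine the $n$ tests. We do this with one weight function that is almost invariant under every $\mathcal G_i$.

*Proof of Theorem 2.3.* We may assume $\delta\le1/n$. Rescale space so that $H=(1+\gamma)m$. Set
$$u=\sqrt{2\varepsilon+4\log n},\qquad W=m\sqrt n.$$
By (1), $m\le e^\varepsilon\phi(m)$, which implies $m\le u$. Since $m$ has order $\min(\varepsilon,\sqrt\varepsilon)$, the hypotheses give $u^2/m^2=o(\sqrt n)$, $u=o(W)$, $W=o(L)$ and $L\sim\sqrt d$. Lemma 2.6 gives $\Pr[Y\in\mathcal B_i]\le\delta+2/n^2\le3/n$.

Write $\Gamma=\max_j|s_j|$ and $\operatorname{clip}(x)=\min(1,x_+)$. Define
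$$\psi=\operatorname{clip}\Big(\frac{\min(L-D,\ 2W-\Gamma)}W\Big),\qquad\psi_i=\operatorname{clip}\Big(\frac{\min(L-D_i,\ 2W-\Gamma\circ\pi_i)}W\Big).$$
The function $\psi_iD_i/L$ is $\mathcal G_i$-invariant and takes values in $[0,1]$. Also $\Gamma=\Gamma\circ\pi$ is $1$-Lipschitz, so (4) gives $|\psi-\psi_i|\le|s_i|/W$. We claim that for large $n$, pointwise,
$$\psi\,(s_i-m)\le\psi_i\frac{D_i}L(\tilde g_i-m)+\frac{6u^2}W+3W\,\mathbf 1_{\mathcal B_i}.\tag{5}$$
There are three cases.

- If $D\ge L$, then $\psi=\psi_i=0$.
- On $\mathcal B_i$, the left side is at most $2W$, and the first term on the right is at least $-m\ge-W$.
- Otherwise $|s_i|\le uD_i/L\le u(L+|s_i|)/L$, so $|s_i|\le2u$. Replacing $\psi$ by $\psi_i$ on the left costs at most $(2u/W)(3u)$. Now use $s_i=D_i\tilde g_i/L$, and $D_i\le L$ wherever $\psi_i>0$.

Take expectations in (5) and apply Lemma 2.6:
$$\mathbb E[\psi(Y)(s_i(Y)-m)]\le\frac{u^2}{mn}+\frac{6u^2}W+\frac{9W}n=o(m).$$
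Average over $i$ with weights $H/h_i$. By (4), the left side becomes $(H-m)\mathbb E\psi(Y)=\gamma m\,\mathbb E\psi(Y)$. Hence $\mathbb E\psi(Y)=o(1)$.

The event in the theorem is $D(Y)\le(1-\gamma^2)\sqrt d$, which implies $D(Y)\le L-W$ for large $n$. If in addition $Y$ lies in no $\mathcal B_i$, then $\Gamma(Y)\le2u\le W$, and so $\psi(Y)=1$. The event therefore has probability at most $\mathbb E\psi(Y)+n\delta+2/n$. ∎

## 3 An estimator attaining the constant

Fix $\varepsilon>0$ and $t>0$, and put
$$p=\bar\Phi(t),\qquad m(t)=\frac{(e^\varepsilon-1)\phi(t)}{1+(e^\varepsilon-1)p},\qquad\theta=1-\frac1{e^\varepsilon+1/p}.$$
By (1), the choice $t=m_\varepsilon$ gives $m(t)=m_\varepsilon$ and $\theta=\beta_\varepsilon$. The estimator may return a failure symbol $\bot$, which can afterwards be replaced by $0$.

**Theorem 3.1 (Upper bound for mean estimation).** *Fix $\gamma>0$. Assume (2) and $\log(1/\delta)=o(n/\log^4n)$. There is an $(\varepsilon,\delta)$-DP algorithm, depending on the spectrum only through $T_r$, with the following properties.*

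1. *On every input it returns $\bot$ with probability at least $1-\theta$.*
2. *For every $\mu$, and every $\Sigma$ with spectrum $\lambda$, with probability $\theta-o(1)$ it returns $\hat\mu$ such that*
$$\|\hat\mu-\mu\|\le(1+\gamma)\frac{\sqrt{dT_r}}{m(t)\,n}.$$

**Remark 1.** Let $\varepsilon<1/2$ and take $t=0.431>m_\varepsilon$. Then $p<1/3$, so $\theta>3/4$. Also $m(t)\ge e^{-t^2/2}m_\varepsilon>m_\varepsilon/1.1$. This gives the factor $1.1$ mentioned in Section 1.1.

Rescale so that $T_r=1$, and decrease $\delta$ if necessary so that $\delta\le1/n$. Set
$$K=\frac1p,\qquad a=\frac1{1+(e^\varepsilon-1)p},\qquad q=1-a,\qquad n_0=\Big\lfloor q(n-1)-\sqrt{n\log(1/\delta)}\Big\rfloor.$$
Direct calculation gives
$$a+qK=ae^\varepsilon,\qquad q\theta=(e^\varepsilon-1)(1-\theta),\qquad q\phi(t)/p=m(t).\tag{6}$$
The weights follow a smoothed version of a Gaussian conditioned to exceed $t$. Lemma A.4 provides a smooth positive density $\nu=e^{-V}$ and constants $c_0,C_0>0$, all independent of $n$, such that
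$$\nu(x)\le K\phi(x)e^{-c_0(1+x^2)},\qquad V''\le C_0,\qquad\int x\,\nu(x)\,dx\ge\frac{\phi(t)}{(1+\gamma/2)p}.\tag{7}$$

For $S\subseteq[n]$, let $\mathcal L_S=\operatorname{span}\{x_i-x_j:i,j\in S\}$. Suppose the points $x_S$ are affinely independent. Draw independent $\xi_i\sim\nu$ for $i\in S$, and an independent standard Gaussian $\zeta$ in $\mathcal L_S^\perp$. Let $f_S$ be the density on $\mathbb R^{d+1}$ of
$$v=\Big(\sum_{i\in S}\xi_ix_i+\zeta,\ \ \sum_{i\in S}\xi_i\Big).\tag{8}$$
It is given explicitly in (9). If $x_S$ is affinely dependent, set $f_S=0$. For $|S|\ge n_0$, define
$$\tilde f_S=\min_{S'\subseteq S,\ |S'|\ge n_0}K^{|S\setminus S'|}f_{S'}\ \le\ f_S.$$

**Algorithm 1.**

1. Put each index in $S$ independently with probability $q$. Return $\bot$ if $|S|<n_0$ or $x_S$ is affinely dependent.
2. Draw $v$ as in (8).
3. With probability $\theta\tilde f_S(v)/f_S(v)$, return $\hat\mu=\big(\sum_{i\in S}\xi_ix_i+\zeta\big)\big/\sum_{i\in S}\xi_i$. Otherwise return $\bot$.

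**Lemma 3.2 (Privacy).** *Algorithm 1 is $(\varepsilon,\delta)$-DP.*

For accuracy we need the minimum defining $\tilde f_S$ to be attained at $S'=S$ most of the time. Let $J\subset S$ and $S'=S\setminus J$. For each $j\in J$, project $x_j$ onto the affine hull of $x_{S'}$:
$$x_j=\sum_{l\in S'}B_{lj}x_l+e_j,\qquad\sum_{l\in S'}B_{lj}=1,\qquad e_j\in\mathcal L_S\cap\mathcal L_{S'}^\perp.$$
Let $Q$ be the Gram matrix of $(e_j)_{j\in J}$.

**Definition 3.3 (Regular subsample).** The tuple $x_S$ is *$\eta$-regular* if it is affinely independent, $|S|\ge n_0$, and for every nonempty $J$ with $|S\setminus J|\ge n_0$ we have $\|B\|\le\eta$ and $\|Q-I\|\le\eta$.

**Lemma 3.4 (Acceptance).** *If $x_S$ is $\eta$-regular and $\eta^2\log n\to0$, then $\tilde f_S(v)=f_S(v)$ with probability $1-o(1)$ over $v$, uniformly in $x_S$.*

*Proof of Theorem 3.1.* Privacy is Lemma 3.2, and property 1 follows from step 3. By Lemma A.3, with probability $1-o(1)$ the subsample is $\eta$-regular for some $\eta=o(1/\sqrt{\log n})$. Lemma 3.4 then shows that the algorithm accepts with probability $\theta-o(1)$.

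Before the acceptance step, the candidate satisfies
$$\hat\mu-\mu=\frac{\sum_{i\in S}\xi_i(x_i-\mu)+\zeta}{\sum_{i\in S}\xi_i}.$$
The sum in the numerator has expected squared norm $O(nT_0)$, which is $o(d)$ by (2). Also $\|\zeta\|\le(1+o_P(1))\sqrt d$. By the law of large numbers, (6) and (7), the denominator is at least $(1-o_P(1))\,n\,m(t)/(1+\gamma/2)$. So the candidate meets the error bound with probability $1-o(1)$. ∎

### 3.1 Analysis of privacy

*Proof of Lemma 3.2.* By post-processing, it suffices to treat the algorithm that returns $v$ on acceptance. Let two datasets differ in record $i$, and condition on $S_0=S\setminus\{i\}$. By Hoeffding's inequality, $\Pr[|S_0|<n_0]\le\delta$. We show that for each $S_0$ with $|S_0|\ge n_0$, the two conditional output laws are within a factor $e^\varepsilon$.

The accepted output has density $\theta(a\tilde f_{S_0}+q\tilde f_{S_0\cup\{i\}})$. The function $\tilde f_{S_0}$ does not depend on $x_i$, and by definition $0\le\tilde f_{S_0\cup\{i\}}\le K\tilde f_{S_0}$. By (6), on both datasets the density lies between $\theta a\tilde f_{S_0}$ and $e^\varepsilon\theta a\tilde f_{S_0}$.

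Given any $S$, the probability of $\bot$ lies in $[1-\theta,1]$. So given $S_0$ it is at least $1-\theta$, and replacing $x_i$ changes it by at most $q\theta=(e^\varepsilon-1)(1-\theta)$. Its ratio on the two datasets is therefore at most $e^\varepsilon$. ∎

### 3.2 Analysis of the acceptance step

*Proof of Lemma 3.4.* The map $(\xi,\zeta)\mapsto v$ is a linear bijection. Its Jacobian is $\operatorname{Vol}_S$, the volume of the parallelepiped spanned by the vectors $x_i-x_{i_0}$, $i\in S\setminus\{i_0\}$, for any $i_0\in S$. Thus
$$f_S(v)=\frac{e^{-\|\zeta\|^2/2}}{(2\pi)^{(d-|S|+1)/2}\operatorname{Vol}_S}\prod_{i\in S}\nu(\xi_i).\tag{9}$$
Take a nonempty $J$ such that $S'=S\setminus J$ has size at least $n_0$, and put $\Delta=B\xi_J$. Relative to $S'$, the same point $v$ has weights $\xi_{S'}+\Delta$ and orthogonal part $\zeta+\sum_{j\in J}\xi_je_j$. The latter has squared norm $\|\zeta\|^2+\xi_J^\top Q\xi_J$. Since $\operatorname{Vol}_S=\operatorname{Vol}_{S'}\sqrt{\det Q}$,
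$$\frac{f_S(v)}{f_{S'}(v)}=\prod_{j\in J}\frac{\nu(\xi_j)}{\phi(\xi_j)}\cdot\frac{e^{\xi_J^\top(Q-I)\xi_J/2}}{\sqrt{\det Q}}\cdot\prod_{l\in S'}\frac{\nu(\xi_l)}{\nu(\xi_l+\Delta_l)}.$$
Put $\Xi=\sum_{l\in S'}V'(\xi_l)\Delta_l$. By (7), regularity and Taylor's theorem, for small $\eta$,
$$\begin{aligned}\log\frac{f_S(v)}{K^{|J|}f_{S'}(v)}&\le-c_0\big(|J|+\|\xi_J\|^2\big)+\eta|J|+\frac{\eta+C_0\eta^2}2\|\xi_J\|^2+\Xi\\&\le-c_0\sqrt{|J|}\,\|\xi_J\|+\Xi.\end{aligned}$$

For every real $s$ we have $V(x-s)\le V(x)-sV'(x)+C_0s^2/2$. Integrating $e^{-V(x-s)}$ over $x$ gives $\mathbb Ee^{sV'(\xi_l)}\le e^{C_0s^2/2}$. So, conditionally on $\xi_J$, the sum $\Xi$ is subgaussian with variance proxy $C_0\|\Delta\|^2\le C_0\eta^2\|\xi_J\|^2$. Hence
$$\Pr\big[f_S(v)>K^{|J|}f_{S'}(v)\big]\le\exp\Big(-\frac{c_0^2|J|}{2C_0\eta^2}\Big).$$
There are at most $n^j$ sets $J$ of size $j$. Since $\eta^2\log n\to0$, the sum over all nonempty $J$ is $o(1)$. ∎

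## 4 The optimal risk

### 4.1 The threshold in $n$

**Proposition 4.1 (Recovering the support).** *Let $k\ge0$, $\delta\in(0,1)$ and $n\ge k+2+(4/\varepsilon)\log(1/\delta)$. There is an $(\varepsilon,\delta)$-DP algorithm that, given $n$ samples from a Gaussian whose covariance has rank $k$, returns its affine support with probability at least $1-\delta$.*

*Proof.* For a $k$-dimensional affine subspace $A$, define
$$M(A)=\min_{A'\subsetneq A}\#\{i:x_i\in A\setminus A'\}-\#\{i:x_i\notin A\},$$
where $A'$ ranges over affine subspaces, including the empty one. Replacing a record changes $M(A)$ by at most $2$. For $A_1\ne A_2$, taking $A'=A_1\cap A_2$ gives $M(A_1)+M(A_2)\le0$. So at most one subspace has positive score.

Let $M^*=\max_AM(A)$. Return the maximizer if $M^*>0$ and $M^*+\operatorname{Lap}(2/\varepsilon)>2+(2/\varepsilon)\log(1/\delta)$. Otherwise return $\bot$.

If $M^*>2$ on one of two neighboring datasets, they have the same maximizer, with positive score on both. The Laplace mechanism then makes the outputs $\varepsilon$-indistinguishable. Otherwise each dataset yields $\bot$ except with probability $\delta/2$. This proves privacy.

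On Gaussian data, almost surely each proper affine subspace of the support contains at most $k$ points. So the support has score at least $n-k$, and the Laplace tail bound finishes the proof. ∎

*Proof of Theorem 1.5.* The lower bound is Theorem 2.1 with $T\sim k-n$, $T_0=k$ and $\rho=d$. For the upper bound, run Proposition 4.1 with half the privacy budget. Then project the data onto the returned subspace, and use the other half to run estimator (3) in dimension $k$. ∎

### 4.2 Small $\delta$

*Proof of Theorem 1.3.* Under (2), $0\le T_r-T_{n+\log n}\le2n\lambda_{r+1}=o(T_r)$. So part (b) follows from Theorem 2.1 and from Theorem 3.1 with $t=m_\varepsilon$, since $\gamma$ is arbitrary. The first claim of (a) is the case $r=0$, $T_0=k$, $\rho=d$.

An algorithm that is given $\Sigma$ yields an estimator in $\mathbb R^k$ for covariance $I_k$ and mean drawn from $\mathcal N(0,d^2I_k)$. To obtain it, sample the subspace and the component of $\mu$ orthogonal to it, embed the data, and project the output back. The error does not increase. Theorem 2.1 in dimension $k$ now gives the lower bound $(1-o(1))k/(m_\varepsilon n)$.

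Conversely, suppose $\Sigma$ is known. Every record has the same component in $\ker\Sigma$ as $\mu$. Release it from the first $\lceil n/\log n\rceil$ records, using Proposition 4.1 with rank zero. Apply Theorem 3.1 in dimension $k$ to the projections of the remaining records onto the range of $\Sigma$. The two steps use disjoint records, so together they are $(\varepsilon,\delta)$-DP. ∎

### 4.3 Large $\delta$

*Proof of Theorem 1.4.* Write $m=m_\varepsilon$, and let $\alpha$ be the claimed value of the risk.

**Upper bound.** Fix $\beta'\in(\beta,\beta_\varepsilon)$. Choose a uniformly random set $I$ of $j=\lfloor(n\delta-1)/\beta'\rfloor=o(n)$ records. On the other records, run Theorem 3.1 with parameters $(\varepsilon,1/n)$ and $t=m_\varepsilon$, and keep its answer with probability $\beta'/\beta_\varepsilon$. If this gives an estimate $\hat\mu$, return $\omega\hat\mu+(1-\omega)\bar x_I$, where $\bar x_I$ is the mean over $I$ and $\omega\in[0,1]$ is chosen below. Otherwise return $\bot$.

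If the replaced record is outside $I$, the two output laws are $(\varepsilon,1/n)$-indistinguishable. If it is in $I$, they are within total variation $\beta'$, by property 1 of Theorem 3.1. Since $1/n+\beta'j/n\le\delta$, the algorithm is $(\varepsilon,\delta)$-DP.

With probability $\beta'-o(1)$, an estimate is kept and $\|\hat\mu-\mu\|^2\le A_1:=(1+2\gamma)^2dk/(mn)^2$. Given $(\mu,\Sigma)$, the vector $\bar x_I-\mu\sim\mathcal N(0,\Sigma/j)$ is independent of $\hat\mu$. Its squared norm is $(1+o_P(1))A_2$, where $A_2=k/j$. Its inner product with $\hat\mu-\mu$ is $O_P(\sqrt{A_1A_2/k})$.

Take $\omega=A_2/(A_1+A_2)$. The squared error is then at most $(1+o_P(1))(1/A_1+1/A_2)^{-1}$. Let $\gamma\downarrow0$ and $\beta'\downarrow\beta$.

**Lower bound.** We use the notation of Section 2. By Lemma A.1, with probability $1-o(1)$ the Gram matrix of $z$ is within $o(k)$ of $kI$. Condition on such a $z$. Then $\|\sum w_iz_i\|^2\sim k\|w\|^2$ uniformly in $w\neq0$. It follows that, uniformly in $i$ and $y$,
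$$h_i\sim\sqrt k,\qquad H\sim\sqrt k/n,\qquad b=O(\sqrt{k/n}),\qquad\sum_is_i(y)^2\sim\|\pi y\|^2.$$
Since $b/d=o(1/n)$, Lemma 2.4 shows that $Y=Y_z$ is $(\varepsilon,(1+o(1))\delta)$-facet-stable.

Take $u=\sqrt{2\varepsilon+4\log(1/\delta)}$, and put $Z=\#\{i:Y\in\mathcal B_i\}$. Lemma 2.6 gives $\mathbb EZ\le(1+o(1))n\delta$. We also have $\delta u^2\to0$ and $u^2b^2/\alpha^2=O\big(u^2(n/d+\delta)\big)\to0$.

Fix $\gamma\in(0,1/2)$, and define
$$\psi(y)=\operatorname{clip}\Big(\frac{(1-\gamma)\alpha-\|y\|}{\gamma\alpha}\Big),\qquad\psi_i(y)=\psi(y-\pi_i0).$$
Then $\psi_i$ is $\mathcal G_i$-invariant and $|\psi-\psi_i|\le b/(\gamma\alpha)=o(1/u)$. For large $n$ we have $D_i\le\alpha$ on the supports of both. Apply Lemma 2.6 to $\psi_iD_i/\alpha$, and then replace $\psi_i$ by $\psi$. With all functions evaluated at $Y$, this gives
$$L\,\mathbb E[\psi s_i\mathbf 1_{\mathcal B_i^c}]=\mathbb E[\psi D_i\tilde g_i]\le m\,\mathbb E[\psi D_i]+o(\alpha).$$
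We have $D_i\le D+|s_i|$, and on the support of $\psi$ the average of the $|s_i|$ is $O(\alpha/\sqrt n)$. By Cauchy–Schwarz, $\sum_i|s_i|\mathbf 1_{\mathcal B_i}\le(1+o(1))\sqrt Z\,\|\pi Y\|$. Average with weights $H/h_i\sim1/n$, and use (4) and $\alpha/L=O(H)$:
$$H\,\mathbb E\psi\le(1+o(1))\,\mathbb E\Big[\psi\Big(\frac{mD}{\sqrt d}+\frac{\sqrt Z\,\|\pi Y\|}n\Big)\Big]+o(H).$$
On the support of $\psi$ we have $\sqrt{D^2+\|\pi Y\|^2}\le\|Y\|+2b\le(1-\gamma+o(1))\alpha$.

Suppose $\mathbb E\psi\ge(1-\gamma)\beta$. Apply Cauchy–Schwarz to the two terms in the bracket, and then Jensen's inequality under the law weighted by $\psi$. We get
$$H\le(1-\gamma+o(1))\,\alpha\sqrt{\frac{m^2}d+\frac\delta{(1-\gamma)\beta n}}\le\big(\sqrt{1-\gamma}+o(1)\big)\frac{\sqrt k}n,$$
which contradicts $H\sim\sqrt k/n$. Since $\psi=1$ on the ball of radius $(1-2\gamma)\alpha$, the error is at most $(1-2\gamma)\alpha$ with probability at most $(1-\gamma)\beta+o(1)<\beta$. ∎

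## Appendix A. Concentration results and the weight density

We use two standard bounds.

- **[LM00]** For $a_j\ge0$ and independent standard Gaussians $G_j$, with probability at least $1-2e^{-x}$ we have $|\sum a_j(G_j^2-1)|\le2\|a\|_2\sqrt x+2\|a\|_\infty x$.
- **[DS01]** With probability at least $1-2e^{-x^2/2}$, an $r\times s$ standard Gaussian matrix has norm at most $\sqrt s+\sqrt r+x$ and, if $r\le s$, least singular value at least $\sqrt s-\sqrt r-x$.

**Lemma A.1 (Gram matrices).** *Let $Z$ have at most $n$ independent $\mathcal N(0,C)$ columns, where $\operatorname{tr}C=1$ and $n\|C\|\to0$. Then $\|Z^\top Z-I\|=O(\sqrt{n\|C\|})$ with probability $1-o(1)$.*

*Proof.* For a unit vector $w$, $Zw\sim\mathcal N(0,C)$. Apply [LM00] with $x=3n$ at each point of a $1/4$-net of the sphere of size at most $9^n$, using $\operatorname{tr}C^2\le\|C\|$. The operator norm is at most twice the largest deviation on the net. ∎

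**Lemma A.2 (Gaussian simplices).** *Let $z_1,\dots,z_n$ be independent $\mathcal N(0,\operatorname{diag}\lambda)$ vectors, and suppose $T=T_{n+\log n}>0$. Then they are almost surely affinely independent, $nH\ge(1-o_P(1))\sqrt T$, and $b=O_P(\sqrt{T_0/n})$.*

*Proof.* The covariance has rank greater than $n$, which gives affine independence. Each $F_i$ contains the mean of the first half of the points or the mean of the second half. This gives the bound on $b$.

Let $\Pi$ project onto the orthogonal complement of the span of the points other than $z_i$. Then $h_i\ge\|\Pi z_i\|$. By interlacing, the $j$th eigenvalue of $\Pi\operatorname{diag}(\lambda)\Pi$ is at least $\lambda_{j+n-1}$. Put $\lambda_*=\lambda_{\lfloor n+\log n\rfloor}$ and $\lambda_j'=\min(\lambda_j,\lambda_*)$. Then $h_i^2$ stochastically dominates $\chi=\sum_{j\ge n}\lambda_j'G_j^2$, whose mean $T'$ is at least $\max(T,\lambda_*\log n)$. By concavity of the logarithm,
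$$\mathbb E\frac1\chi=\int_0^\infty\prod_{j\ge n}(1+2x\lambda'_j)^{-1/2}dx\le\int_0^\infty(1+2x\lambda_*)^{-T'/(2\lambda_*)}dx=\frac1{T'-2\lambda_*}.$$
Jensen's inequality gives $\mathbb E\sqrt{T'/\chi}\ge1$, so $\mathbb E(\sqrt{T'/\chi}-1)^2\le2/(\log n-2)$. Hence $\mathbb E(\sqrt T/h_i-1)_+\to0$ uniformly in $i$. Apply Markov's inequality, noting that $\sqrt T/(nH)=\frac1n\sum_i\sqrt T/h_i$. ∎

**Lemma A.3 (Gaussian subsamples are regular).** *In the setting of Section 3, there is $\eta=o(1/\sqrt{\log n})$ such that $x_S$ is $\eta$-regular with probability $1-o(1)$.*

*Proof.* Put $\ell=\lceil2\sqrt{n\log(1/\delta)}\rceil=o(n/\log^2n)$. With probability $1-o(1)$ we have $n_0\le|S|\le n_0+\ell$. Condition on such an $S$, so that only sets with $|J|\le\ell$ matter.

In an eigenbasis of $\Sigma$, write $x_i-\mu=(\operatorname{diag}(\lambda_1,\dots,\lambda_r)^{1/2}y_i,\ z_i)$, where $y_i\sim\mathcal N(0,I_r)$. Let $Z$ have columns $z_i$, and let $M$ have columns $(1,y_i)$, for $i\in S$. The following hold with probability $1-o(1)$.

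- $\|Z^\top Z-I\|=O(\sqrt{n\lambda_{r+1}})$, by Lemma A.1.
- $MM^\top\succeq(|S|/2)I$, by [DS01] and because the mean of the $y_i$ has norm $o_P(1)$.
- $\|M_J\|^2=O(r+\ell\log n)=o(n/\log n)$ for all $|J|\le\ell$, by [DS01] with $x=2\sqrt{\ell\log n}$ and a union bound.

Since $M_{S'}M_{S'}^\top=MM^\top-M_JM_J^\top$, each $M_{S'}$ has full row rank and least singular value $\Omega(\sqrt n)$. By (2), there is therefore $\eta_0=o(1/\sqrt{\log n})$ such that
$$\|Z^\top Z-I\|\le\eta_0\qquad\text{and}\qquad\|M_{S'}^+M_J\|\le\eta_0\quad\text{for all }|J|\le\ell,$$
where $+$ denotes the pseudoinverse. The first bound implies affine independence.

Take a unit vector $u\in\mathbb R^J$. Then $u^\top Qu$ is the minimum of $\|\sum w_ix_i\|^2$ over $w\in\mathbb R^S$ with $w_J=u$ and $\sum w_i=0$. The minimizer $w^*$ has $w^*_{S'}=-Bu$. The vector $w^\circ$ with $w^\circ_J=u$ and $w^\circ_{S'}=-M_{S'}^+M_Ju$ satisfies $Mw^\circ=0$. So it is feasible and cancels the top $r$ coordinates. Thus
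$$1-\eta_0\le\|Zw^*\|^2\le u^\top Qu\le\|Zw^\circ\|^2\le(1+\eta_0)(1+\eta_0^2),$$
which gives $\|Q-I\|\le2\eta_0$.

Any $w$ with $w_J=u$ and $\|w_{S'}\|=s$ satisfies $\big|\|Zw\|^2-\|Z_Ju\|^2-s^2\big|\le\eta_0(2s+s^2)$. Comparing $w^*$ with $w^\circ$, we find that $s=\|Bu\|$ obeys $(1-\eta_0)s^2-2\eta_0s\le4\eta_0^2$. For $\eta_0\le1/2$ this gives $s\le6\eta_0$. Take $\eta=6\eta_0$. ∎

**Lemma A.4 (The weight density).** *For fixed $t,\gamma>0$, there is a smooth positive density satisfying (7).*

*Proof.* We have $\mathbb E[G\mid G\ge t]=\phi(t)/p$. Choose $t'\in(0,t)$ close to $t$, and then $t''\ge1$ large. We can arrange that $p'=\Pr[t'\le G\le t'']>p$, and that the conditional mean of $G$ on $[t',t'']$ meets the last bound in (7). Let $\nu$ be this conditional law convolved with $\mathcal N(0,\sigma^2)$. The mean is unchanged.

The function $e^{x^2/(2\sigma^2)}\nu(x)$ is a Laplace transform of a positive measure, and hence log-convex. So $V''\le\sigma^{-2}=:C_0$.

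The density $\nu$ is at most $1/p'$ times the $\mathcal N(0,1+\sigma^2)$ density. Since $1/p'<K$, the first bound in (7) holds on $|x|\le2t''$ once $\sigma$ and $c_0$ are small. For $|x|>2t''$ we have $\nu(x)\le\sigma^{-1}\phi(x/(2\sigma))$, which is at most $\phi(x)e^{-(1+x^2)}$ for small $\sigma$. ∎
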